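# The exact asymptotic cost of patch approximation in multi-objective mixed-integer convex optimization

Claude

*Autonomous unpublished manuscript*

We determine how many weighted sum problems are needed to enclose the Pareto front of a multiobjective mixed-integer convex problem between inner and outer patch approximations. Fix a problem with $d\ge2$ criteria and finitely many patches with compact images. As $\epsilon\to0$, the least number of exactly solved weighted sum patch problems that certifies an epsilon indicator value of $\epsilon$ is $(\mathcal C+o(1))\epsilon^{-(d-1)/2}$. No smoothness is assumed. The constant $\mathcal C$ is a curvature integral over the nondominated parts of the patches, weighted according to how many patches coincide there. We give an algorithm that comes arbitrarily close to this constant without prior knowledge of the patches. We also show that a simple variant of the algorithm of Lammel, Küfer and Süss has an asymptotic error constant at most 8 times the optimal one, and at most 4 times if the patches do not overlap.

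## 1 Introduction

A multiobjective mixed-integer convex (MOMIC) problem has the form

$$\min\ f(\xi)=(f_1(\xi),\dots,f_d(\xi))\quad\text{s.t. }\xi\in\mathcal X_C\times\mathcal X_I,$$

with $d\geq 2$ convex objectives, a convex set $\mathcal X_C$ and a set $\mathcal X_I$ of $q<\infty$ integer assignments. Each assignment leaves a convex *patch problem*. We write $m=d-1$.

Methods for such problems include branch-and-bound (De Santis et al. (2020)), box enclosures (Eichfelder and Warnow (2021)) and, for two criteria, the patch methods of Cabrera-Guerrero et al. (2021) and Diessel (2022). Lammel et al. (2023) combine Sandwich approximations of the patches for arbitrary $d$. Their Theorems 4.2 and 4.3 bound the error after $n$ iterations by $O(n^{-1/m})$, and by $O(n^{-2/m})$ for $C^2$ patches. The constants are sums over all patches, dominated or not, and there is no matching lower bound.

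More is known for a single convex set. Sandwiching is analysed by Rote (1992) for $d=2$ and by Lammel and Küfer (2023) in general. Related adaptive schemes attain the order $n^{-2/m}$ without smoothness, see Lotov et al. (2004), Ararat et al. (2024) and Alshahrani (2026). Those proofs pack sums of boundary points and normals, an idea of Dudley (1974) and Bronshteyn and Ivanov (1975) that we also use.

For a smooth convex body, Schneider (1981), Gruber (1993) and Böröczky (2000) found the exact constant of best Hausdorff approximation by reducing the problem to covering in a curvature metric. Efremov and Kamenev (2002) bounded the loss of adaptive schemes against that constant. Our comparison of packing and covering follows this line of work. These results do not treat a union of convex sets, in which one set can hide another or help to approximate it.

In this article we find the optimal constant for such unions and show that it can be approached using weighted sum problems alone. For every fixed MOMIC problem with compact patch images we prove the following.

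* Certifying accuracy $\epsilon$ by patch approximations takes at least $(\mathcal C-o(1))\epsilon^{-m/2}$ weighted sum problems, even if the weights are chosen with full knowledge of the problem (Theorem 4.5). Dominated parts do not contribute to $\mathcal C$. Where patches coincide, the covering density is replaced by the density of a different extremal problem, which we solve for $d=2$.
* An algorithm that sees only weighted sum solutions matches this bound up to any prescribed factor greater than one (Theorem 4.6, the main result).
* A greedy algorithm has error $\delta_n$ with $\limsup n^{2/m}\delta_n\le8\,\mathcal C^{2/m}$, where $\mathcal C^{2/m}$ is the best possible value. If the patches do not overlap, the factor is 4. If in addition the objectives take values in $[0,1]$, then $\limsup n^{2/m}\delta_n\le2q^{1/m}$ (Corollary 4.7).

The analysis also removes the smoothness assumption from the rate $n^{-2/m}$ for the algorithm of Lammel et al. (2023) itself (Theorem 4.4). We count only weighted sum problems, and we assume that they are solved exactly.

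## 2 Sandwich approximations of the Pareto front

Let $Y_p$ be the set of objective vectors of patch problem $p$. We assume that it is nonempty and compact, so that $P_p=Y_p+\mathbb R^d_\ge$ is closed and convex. After a common translation and scaling, $Y_p\subset[0,1]^d$ for all $p$.

### 2.1 Bounds on the patches

Let $e=(1,\dots,1)$, let $H=e^\perp\cong\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $H$. We write $|\cdot|$ both for the Euclidean norm and for Lebesgue measure on $H$. There is a convex Lipschitz function $\phi_p$ on $H$ with
$$P_p=\{x+te:\ x\in H,\ t\ge\phi_p(x)\}.$$

We encode a weight $w\ge0$ with $e^Tw=1$ by its *slope* $s=e/d-w$. The slopes form a simplex $S\subset H$, and $w^T(x+te)=t-\langle s,x\rangle$. Hence the conjugate $\psi_p=\phi_p^*$ equals $-\min_{z\in Y_p}w^Tz$ on $S$ and $+\infty$ elsewhere.

Solving this weighted sum problem gives a minimizer $z$, which may be chosen arbitrarily. We call $(x,s)$ with $x=\Pi z$ a *sample*. It satisfies $z=x+\phi_p(x)e$ and $x\in\partial\psi_p(s)$.

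Finitely many samples $(x_i,s_i)$ of patch $p$ define the inner and outer approximations
$$I_p=\operatorname{conv}\{z_i\}+\mathbb R^d_\ge,\qquad O_p=\bigcap_i\{z:w_i^Tz\ge w_i^Tz_i\}.$$
These are the epigraphs of convex functions $u_p\ge\phi_p$ and $l_p\le\phi_p$, where
$$l_p(v)=\max_i\{\langle s_i,v\rangle-\psi_p(s_i)\},\qquad u_p^*(s)=\max_i\{\psi_p(s_i)+\langle x_i,s-s_i\rangle\}\quad(s\in S).\tag{2.1}$$
Outside $S$ we have $u_p^*=+\infty$.

### 2.2 Measuring quality and cost

Put $\phi=\min_p\phi_p$, $u=\min_pu_p$ and $l=\min_pl_p$. The epsilon indicator of the approximation is
$$\delta=\sup_H\,(u-l),$$
the least $\epsilon$ with $\bigcup_pO_p+\epsilon e\subset\bigcup_pI_p$. Any point of $O_p$ could be adjoined to patch $p$ without invalidating a sample. So $\delta$ is the best guarantee that the samples alone can give.

Let $N^*(\epsilon)$ be the least total number of samples, with at least one per patch, for which $\delta\le\epsilon$. The minimum is taken for the given problem. It therefore bounds every method of choosing the weights.

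### 2.3 Curvature and overlap

We use Alexandrov's theorem in the following form (Theorem 14.25 of Villani (2009)). For almost every $s_0\in\operatorname{int}S$ there are a vector $x_p(s_0)$ and a symmetric positive semidefinite matrix $M_p(s_0)$ such that
$$x=x_p(s_0)+M_p(s_0)(s-s_0)+o(|s-s_0|)\quad\text{for all }x\in\partial\psi_p(s).\tag{2.2}$$
Integration along segments gives the corresponding second-order Taylor expansion of $\psi_p$.

Let $R_p$ be the set of these $s_0$ at which $M_p(s_0)$ is positive definite. Those whose solution is not strictly dominated by another patch form the set
$$W_p=\{s\in R_p:\ \phi_p(x_p(s))=\phi(x_p(s))\}.$$

Call a compact set $E\subset R_p$ *uniform* if $M_p$ is continuous on $E$ and (2.2) holds uniformly in $s_0\in E$. By the theorems of Egorov and Lusin, every measurable subset of $R_p$ contains uniform sets that miss arbitrarily little of its measure.

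The map $x_p$ is Lipschitz on uniform sets. It is injective on $R_p$, since $x_p(s)=x_p(s')$ makes $\psi_p$ affine on $[s,s']$. The area formula gives
$$\int_E\det M_p=|x_p(E)|\quad\text{for uniform }E.\tag{2.3}$$
In particular, the preimage in $R_p$ of a null set under $x_p$ is null. Also, $\det M_p$ is integrable, because $x_p$ takes values in $\Pi[0,1]^d$.

For a nonempty $J\subset\{1,\dots,q\}$, let $W_J$ consist of all $s\in\bigcap_{j\in J}W_j$ such that

* the $x_j(s)$, $j\in J$, have a common value $x$;
* the $M_j(s)$, $j\in J$, have a common value $M_J(s)$;
* $\phi_j(x)>\phi(x)$ for $j\notin J$.

Thus exactly the patches in $J$ form the front at $x$. A subset of $W_J$ is called uniform if it is uniform for every $j\in J$.

**Lemma 2.1.** *Up to a null set, $W_p$ is the disjoint union of the sets $W_J$ with $p\in J$.*

*Proof.* Disjointness is clear. A Lipschitz function has zero gradient almost everywhere on its zero set. Hence, at almost every $x$, all $\phi_j$ are differentiable, and those with equal values have equal gradients. By (2.3), this holds at $x=x_p(s)$ for almost every $s\in W_p$.

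Put $J=\{j:\phi_j(x)=\phi(x)\}$. For $j\in J$ we get $\nabla\phi_j(x)=s$, that is, $x\in\partial\psi_j(s)$. After removing a null set, (2.2) holds at $s$ for every patch, so $x_j(s)=x$. After removing another, $s$ is a density point of $\{x_j=x_p\}$, which forces $M_j(s)=M_p(s)$. Thus $s\in W_J$. □

We say that the patches *do not overlap* if $W_J$ is null whenever $|J|\ge2$. By (2.3), this holds if all sets $\{\phi_p=\phi_j\}$, $p\ne j$, are null. Patches may therefore cross without overlapping.

For a positive definite $M$, let $|y|_M^2=\langle y,My\rangle$, and let $\operatorname{dist}_M$ be the associated distance. Unless stated otherwise, Landau symbols refer to $\epsilon\to0$. They may depend on the problem and on fixed objects such as $E$, but not on the samples or on $s_0\in E$. For $x\in\partial\psi_p(s)$ put
$$b_p(c;x,s)=\psi_p(c)-\psi_p(s)-\langle x,c-s\rangle\ge0 .$$

**Lemma 2.2.** *Let $E\subset R_p$ be uniform, $s_0\in E$, $M=M_p(s_0)$ and $c=s_0+O(\sqrt\epsilon)$. For all $s\in S$, $x\in\partial\psi_p(s)$ and $y\in\partial\psi_p(c)$, both $b=b_p(c;x,s)$ and $b=b_p(s;y,c)$ satisfy*
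$$\min\{2b,9\epsilon\}=\min\{|s-c|_M^2,9\epsilon\}+o(\epsilon).$$
*Consequently, if $T_p$ is the set of sampled slopes of patch $p$, then*
$$\min\{2(\psi_p-u_p^*)(c),9\epsilon\}=\min\{\operatorname{dist}_M(c,T_p)^2,9\epsilon\}+o(\epsilon).\tag{2.4}$$

*Proof.* If $|s-c|_M\le3\sqrt\epsilon$, use (2.2) and the Taylor expansion. Otherwise take $s'\in[c,s]$ with $|s'-c|_M=3\sqrt\epsilon$, and $x'\in\partial\psi_p(s')$. Convexity gives $b_p(s;y,c)\ge b_p(s';y,c)$. Monotonicity of $\partial\psi_p$ gives
$$b_p(c;x,s)-b_p(c;x',s')=b_p(s';x,s)+\langle x-x',s'-c\rangle\ge0.$$
So $2b\ge9\epsilon-o(\epsilon)$ in both cases. Finally, $(\psi_p-u_p^*)(c)=\min_ib_p(c;x_i,s_i)$ by (2.1). □

## 3 Two patch approximation algorithms

### 3.1 Sandwiching steps and the greedy algorithm

A *step* on patch $p$ at a point $v\in H$ chooses $s\in\partial u_p(v)$ and adds a sample with slope $s$. Its weight is thus a normal of $I_p$ at the boundary point above $v$. The *gap* and the *progress* of the step are
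$$g=u_p(v)-l_p(v),\qquad\gamma=\psi_p(s)-u_p^*(s),$$
both evaluated before the update. We speak of an *$\epsilon$-step* if $g\ge\epsilon$ or $\gamma\ge\epsilon/2$. A *run* starts with at least one sample per patch and consists of finitely many steps and other additions of samples, in any order.

Lammel et al. (2023) step where the gap of a single patch is largest, after masking regions known to be dominated. The following variant uses the gap of the union and needs no masking.

**Algorithm 1** Greedy patch approximation

Require: target quality $\epsilon$.

1. Sample every patch at the $d$ unit weights.
2. While $\delta>\epsilon$, choose a maximizer $v$ of $u-l$ and a patch $p$ with $l_p(v)=l(v)$, and make a step on $p$ at $v$.

After line 1, all functions $u_p-l_p$ and $u-l$ are piecewise affine and take values in $[0,1]$. Their maxima exist and can be found by linear programming on the pieces. Every step in line 2 satisfies
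$$g\ge u(v)-l_p(v)>\epsilon,\qquad l_p(v)\le\phi(v).\tag{3.1}$$

### 3.2 Placing weights on coinciding patches

Where $k$ patches coincide, the best inner approximation and the worst outer approximation determine the error. This leads to the following problem. For finite sets $T_1,\dots,T_k\subset H$ and $r>0$, define
$$G_r^M(t)=\frac12\min_j\ \max_{|c-t|_M\le2r}\Big(\operatorname{dist}_M(c,T_j)^2-|c-t|_M^2\Big)+\frac12\max_j\operatorname{dist}_M(t,T_j)^2 .$$
The two terms model the inner and the outer error. Both are nonnegative, as the choice $c=t$ shows.

**Definition 3.1.** *The tuple $(T_1,\dots,T_k)$ is an $r$-design for $A\subset H$ in the norm $|\cdot|_M$ if $G_r^M\le r^2$ on $A$. Its size is $\sum_j\#T_j$. The least size of such a design is $\nu_k^M(A,r)$, and*
$$\theta_k=\inf_{r>0}\ r^m\,\nu_k^{\mathrm{Id}}([0,1]^m,r).$$

**Lemma 3.2.**

*(a) Adding points does not increase $G_r^M$. If $G_r^M(t)\le r^2$, this remains true after deleting all points at $M$-distance more than $5r$ from $t$.*

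*(b) $G_{\lambda r}^M\le\lambda G_r^M$ for $\lambda\ge1$.*

*(c) Let $G_r^M(t)\le2r^2$, $\beta\le1$, $|t'-t|_M\le\beta r$ and $(1+\beta)^{-1}M\preceq M'\preceq(1+\beta)M$. Then $G_r^{M'}(t')\le G_r^M(t)+C\beta r^2$ with an absolute constant $C$.*

*(d) Let $0<\beta\le1$. Suppose that on the $M$-ball of radius $2r$ about $t$, the distance to $T_1$ is at most $\beta r$ and the distance to every $T_j$ is at most $\sqrt{2-\beta^2}\,r$. Then $G_r^M(t)\le r^2$.*

*Proof.* (a) The first claim is clear. If $G_r^M(t)\le r^2$, every $T_j$ has a point within $\sqrt2r$ of $t$. The minimizing $T_j$ has a point within $\sqrt6r$ of every admissible $c$, and $2+\sqrt6<5$.

(b) The function $F(c)=\operatorname{dist}_M(c,T_j)^2-|c-t|_M^2$ is a minimum of affine functions, and $F(t)\ge0$. Hence $F(c)\le\lambda F(t+(c-t)/\lambda)$.

(c) Keep the minimizing index $j$. Every admissible point for $(t',M')$ is within a constant times $\beta r$ of an admissible point for $(t,M)$. All distances involved are at most a constant times $r$. Their squares therefore change by at most a constant times $\beta r^2$.

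(d) The two terms are at most $\beta^2r^2/2$ and $(2-\beta^2)r^2/2$. □

Let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$. Let $\vartheta_m\ge1$ and $\Delta_m\le1$ be the optimal densities of coverings and packings of $\mathbb R^m$ by equal balls.

**Lemma 3.3.** *For every cube $Q$,*
$$\theta_k\le\frac{r^m\,\nu_k^M(Q,r)}{|Q|\sqrt{\det M}}\le\theta_k+o(1),$$
*where $o(1)$ tends to zero uniformly as the ratio of the $M$-inradius of $Q$ to $r$ tends to infinity. Moreover,*
$$\theta_1=\frac{\vartheta_m}{\kappa_m},\qquad 2^{-m/2}k\theta_1\le\theta_k\le k\theta_1,\qquad\lim_{k\to\infty}\frac{\theta_k}k=2^{-m/2}\theta_1 .$$
*For $m=1$ we have $\theta_1=1/2$ and $\theta_k=k/(2\sqrt2)$ for all $k\ge2$.*

*Proof.* A linear map reduces the first claim to $M=\mathrm{Id}$, $r=1$ and a parallelepiped $Q$. Designs can be translated, and by Lemma 3.2(a) they can be united. Covering ever larger cubes by a tiling with translates of $Q$ gives the lower bound.

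For the upper bound, fix a side length $L$ such that a cube of side $L$ has a design of size close to $\theta_kL^m$. The grid cubes of side $L$ that meet $Q$ lie in a dilate of $Q$ by the factor $1+L\sqrt m/\operatorname{inradius}(Q)$. Uniting their designs proves the bound.

In an $r$-design, each $T_j$ has covering radius at most $\sqrt2r$. For $k=1$ it has covering radius at most $r$, since then $G_r^M(t)\ge\operatorname{dist}_M(t,T_1)^2$. Conversely, Lemma 3.2(d) gives
$$\theta_k\le\big(\beta^{-m}+(k-1)(2-\beta^2)^{-m/2}\big)\,\vartheta_m/\kappa_m\qquad(0<\beta\le1).$$
These facts yield the three displayed relations.

For $m=1$ and $k\ge2$, put $a=2\sqrt2r$. Take $T_2=a\mathbb Z+a/2$ and $T_j=a\mathbb Z$ for $j\ne2$, truncated by Lemma 3.2(a). By symmetry it suffices to consider $0\le t\le a/4$. For every $c$,
$$\operatorname{dist}(c,T_1)^2\le(1-t/a)c^2+(t/a)(c-a)^2=(c-t)^2+t(a-t).$$
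So $2G_r^{\mathrm{Id}}(t)\le t(a-t)+(a/2-t)^2=2r^2$. This design meets the lower bound. □

We can now define the two constants of our results:
$$\mathcal C=\sum_{J\ne\emptyset}\theta_{|J|}\int_{W_J}\sqrt{\det M_J},\qquad\mathcal A=\sum_{p=1}^q\int_{W_p}\sqrt{\det M_p}.\tag{3.2}$$
Both are finite by (2.3). Lemmas 2.1 and 3.3 give
$$2^{-m/2}\theta_1\mathcal A\le\mathcal C\le\theta_1\mathcal A,\tag{3.3}$$
with equality on the right if the patches do not overlap.

### 3.3 A three-phase algorithm scheme

The second algorithm estimates curvature, dominance and overlap from a coarse approximation. It then places designs accordingly, and greedy steps repair the regions where the estimates were wrong. Estimating a Hessian from a coarse solution is a familiar device in adaptive meshing. The dominance test with a margin is that of Lammel et al. (2023).

Fix a smooth probability density $\chi$ supported in the unit ball of $H$, and put $\chi_h=h^{-m}\chi(\cdot/h)$.

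**Algorithm 2** Three-phase patch approximation

Require: target quality $\epsilon\in(0,1]$ and slack $\eta\in(0,1)$. Put $h=\epsilon^{1/4}$ and $r=\sqrt{(1-\eta)\epsilon}$.

1. Sample each patch at the unit weights. Make steps at maximizers of $u_p-l_p$ until $u_p-l_p\le h^3$ for all $p$. Let $\tilde u$ be the resulting function $u$. Let $\tilde\psi_p$ be the second maximum in (2.1), regarded as a function on all of $H$.
2. For each closed cube $Q\subset S$ of a grid of side $h$, with centre $c_Q$:
   * Sample every patch at $c_Q$, obtaining points $z_p=x_{p,Q}+\phi_p(x_{p,Q})e$.
   * Drop patch $p$ for this cube if $\phi_p(x_{p,Q})\ge\tilde u(x_{p,Q})+\sqrt h$.
   * Join two remaining patches if $|z_p-z_j|\le\sqrt h$. Call the connected components *groups*.
   * For each group $J$, with least element $p$, put $\hat M_{J,Q}=D^2(\tilde\psi_p*\chi_h)(c_Q)+h\,\mathrm{Id}$. In this norm, take a smallest $r$-design $(T_j)_{j\in J}$ for the concentric cube $Q^+$ of side $(1+\sqrt h)h$. Sample patch $j$ at all slopes in $T_j\cap S$.
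3. Execute line 2 of Algorithm 1.

Finding the designs requires no patch problem to be solved. We make no claim about its arithmetic cost.

## 4 Convergence properties of the algorithms

We first count steps up to a constant factor. We then show that almost all steps occur where a patch is nearly quadratic at the scale $\sqrt\epsilon$. There the count can be made precise.

### 4.1 Counting steps

**Lemma 4.1.** *Let $0<\epsilon\le1$. The $\epsilon$-steps of a run on patch $p$ can be divided into at most $2^d$ classes and assigned points $a_i\in\Pi[0,1]^d$ such that*
$$\phi_p(a_i)+\psi_p(s_i)-\langle s_i,a_i\rangle\le\epsilon/2\tag{4.1}$$
*and, for different steps in the same class,*
$$\langle s_j-s_i,a_j-a_i\rangle\ge\epsilon/2.\tag{4.2}$$
*Their number is at most $C_d\epsilon^{-m/2}$, where $C_d$ depends only on $d$.*

*Proof.* Let step $i$ have weight $w_i$ and return $z_i$. The point $y_i=v_i+u_p(v_i)e$ minimizes $w_i^Ty$ over the inner approximation at that time, and $\gamma_i=w_i^T(y_i-z_i)$. We choose $\hat y_i\in P_p$ with $w_i^T(\hat y_i-z_i)\le\epsilon/2$ and put $a_i=\Pi\hat y_i$. This gives (4.1), and (4.2) becomes
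$$w_i^T(\hat y_j-\hat y_i)+w_j^T(\hat y_i-\hat y_j)\ge\epsilon/2.\tag{4.3}$$

The steps with $\gamma_i\ge\epsilon/2$ form one class, with $\hat y_i=z_i$. For $i<j$, the first term in (4.3) is nonnegative and the second is at least $\gamma_j$.

All other $\epsilon$-steps have gap at least $\epsilon$. For these let $\hat y_i$ be the componentwise minimum of $y_i$ and $e$. Since $y_i$ lies above a convex combination of sampled points in $[0,1]^d$, the point $\hat y_i$ is still in the inner approximation. By the minimality of $y_i$, the weight $w_i$ vanishes on the coordinates in which $y_i$ exceeds 1. Classify the steps by this proper subset of the coordinates.

Let $i<j$ be in the same class. The point $y_j-\epsilon e$ lies in the outer approximation at time $j$, so
$$w_i^T\hat y_j=w_i^Ty_j\ge w_i^Tz_i+\epsilon\ge w_i^T\hat y_i+\epsilon/2.$$
Also $w_j^T\hat y_i\ge w_j^Ty_j=w_j^T\hat y_j$. This proves (4.3).

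Since $|a+s|^2\ge4\langle a,s\rangle$, the points $\zeta_i=a_i+s_i$ of a class are $\sqrt{2\epsilon}$-separated. They have norm at most $\sqrt d+1$, and comparing volumes gives the count. □

In particular, both algorithms terminate for $\epsilon>0$.

Call a step *near* $E$ if its slope is within Euclidean distance $2\sqrt\epsilon$ of $E$, and *far* from $E$ otherwise. The next proof uses the parametrization of a monotone graph due to Minty (1962).

**Lemma 4.2.** *There is a finite, absolutely continuous measure $\lambda_p$ on $R_p$ with the following property. For every compact $E\subset R_p$ and every run, at most*
$$\big(\lambda_p(R_p\setminus E)+o(1)\big)\,\epsilon^{-m/2}$$
*of the $\epsilon$-steps on patch $p$ are far from $E$. If only steps with $l_p(v)\le\phi(v)$ are counted, $R_p\setminus E$ can be replaced by $W_p\setminus E$.*

*Proof.* By Moreau (1965), every $\zeta\in H$ splits uniquely as $\zeta=X(\zeta)+\Sigma(\zeta)$ with $X(\zeta)\in\partial\psi_p(\Sigma(\zeta))$. The maps $X$ and $\Sigma$ are 1-Lipschitz gradients of convex functions. Thus $D\Sigma$ exists and is symmetric almost everywhere.

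Consider one class from Lemma 4.1, and write $X_i=X(\zeta_i)$ and $\Sigma_i=\Sigma(\zeta_i)$. Apply Fenchel's inequality to $(a_i,\Sigma_i)$ and $(X_i,s_i)$, and use equality for $(X_i,\Sigma_i)$. With (4.1) this yields
$$|a_i-X_i|^2=|s_i-\Sigma_i|^2=-\langle a_i-X_i,s_i-\Sigma_i\rangle\le\epsilon/2.\tag{4.4}$$

Let $U$ be the union of the disjoint open balls of radius $\sqrt{\epsilon/2}$ about the $\zeta_i$. It lies in the open ball $\Omega$ of radius $\sqrt d+2$ about the origin. Let $Z\subset\Omega$ be the set where $D\Sigma$ exists, is symmetric and has an eigenvalue 0 or 1.

*We claim that $|U\cap Z|=o(1)$.* Fix $\beta>0$ and $\zeta_0\in Z$. Let $L$ multiply an eigenvector for the eigenvalue 0 or 1 by $\tau>0$ and fix its orthogonal complement. The Lipschitz map $\Xi=L\Sigma+L^{-1}X$ has Jacobian determinant $1/\tau$ or $\tau$, respectively, at $\zeta_0$. Choose $\tau$ so that this determinant is $\beta$. Then $|\Xi(B)|\le2\beta|B|$ for all sufficiently small closed balls $B$ about $\zeta_0$.

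By (4.2), the points $Ls_i+L^{-1}a_i$ are also $\sqrt{2\epsilon}$-separated. If the ball about $\zeta_i$ meets $B$, then (4.4) places $Ls_i+L^{-1}a_i$ within $O(\sqrt\epsilon)$ of the compact set $\Xi(B)$. Comparing volumes gives
$$|U\cap B|\le|\Xi(B)|+o(1)\le2\beta|B|+o(1).$$
By Vitali's covering theorem, finitely many disjoint balls $B\subset\Omega$ of this kind cover $Z$ up to measure $\beta$. Hence $|U\cap Z|\le\beta+2\beta|\Omega|+o(1)$, which proves the claim.

Now define
$$\lambda_p(A)=2^{d+m/2}\kappa_m^{-1}\,\big|\Sigma^{-1}(A)\cap(\Omega\setminus Z)\big|.$$
Since $\det D\Sigma\ne0$ almost everywhere on $\Omega\setminus Z$, the area formula shows that $\lambda_p$ is absolutely continuous. So (2.2) holds at $\Sigma(\zeta)$ for almost every $\zeta\in\Omega\setminus Z$. There it gives $\mathrm{Id}-D\Sigma=M_p\,D\Sigma$, and therefore $M_p$ is invertible. Thus $\lambda_p$ is concentrated on $R_p$.

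If step $i$ is far from $E$, then by (4.4) the map $\Sigma$ sends the ball about $\zeta_i$ into the complement of $E$. Each ball has volume $\kappa_m(\epsilon/2)^{m/2}$. Summing over the classes and using the claim proves the first statement.

For the second, let $E'\subset R_p\setminus W_p$ be compact. By Lemma 4.1, only $O(\epsilon^{-m/4})$ steps are $\sqrt\epsilon$-steps. Every other step with $l_p(v)\le\phi(v)$ satisfies
$$\phi_p(v)-\phi(v)\le g<\sqrt\epsilon,\qquad\phi_p(v)+\psi_p(s)-\langle s,v\rangle\le\gamma<\sqrt\epsilon.\tag{4.5}$$
Suppose that such steps are near $E'$ for a sequence $\epsilon\to0$. Along a subsequence, $s\to s_0\in E'$. The second inequality gives $\langle s'-s,v\rangle\le2$ for all $s'\in S$, because $-1\le\psi_p\le0$ on $S$. As $s_0\in\operatorname{int}S$, the points $v$ are bounded.

By (4.5), any limit point $v_0$ satisfies $v_0=x_p(s_0)$ and $\phi_p(v_0)=\phi(v_0)$. This contradicts $s_0\notin W_p$. So only $o(\epsilon^{-m/2})$ of the counted steps are near $E'$. Apply the first statement to $E\cup E'$, and let $E'$ exhaust $R_p\setminus W_p$ in measure. □

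**Lemma 4.3.** *Let $E\subset R_p$ be uniform, $s_0\in E$ and $M=M_p(s_0)$. Consider a step on $p$ at $v$ whose slope satisfies $|s-s_0|\le2\sqrt\epsilon$. Let $\rho$ be the $M$-distance from $s$ to the earlier slopes of the patch. If $\rho\le2\sqrt\epsilon$, then*
$$v=x_p(s_0)+O(\sqrt\epsilon)\qquad\text{and}\qquad g\le\rho^2+o(\epsilon).$$

*Proof.* For small $\epsilon$ we have $s\in\operatorname{int}S$. Since $v\in\partial u_p^*(s)$, it is a convex combination $\sum\alpha_ix_i$ over the samples that attain the maximum defining $u_p^*(s)$. These samples minimize $b_p(s;x_i,s_i)$. By Lemma 2.2, the vectors $t_i=s_i-s$ satisfy $|t_i|_M^2=\rho^2+o(\epsilon)$. Now (2.2) gives the first claim, and also
$$x_i-v=M(t_i-\bar t)+o(\sqrt\epsilon),\qquad\bar t=\sum\alpha_it_i.$$

For each of these samples,
$$u_p(v)=\langle s,v\rangle-\psi_p(s_i)-\langle x_i,s-s_i\rangle,\qquad l_p(v)\ge\langle s_i,v\rangle-\psi_p(s_i).$$
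Hence $g\le\langle t_i,x_i-v\rangle$. Averaging gives
$$g\le\sum\alpha_i|t_i|_M^2-|\bar t|_M^2+o(\epsilon)\le\rho^2+o(\epsilon).\qquad\square$$

### 4.2 The rate of the greedy algorithm

We will twice freeze the norm on a grid. Let $M$ be continuous and positive definite on a compact set $E$. For each closed grid cube $Q$ meeting $E$, let $M_Q$ be a value of $M$ on $Q\cap E$. Given $\beta>0$, a sufficiently fine grid has $(1+\beta)^{-1}M_Q\preceq M\preceq(1+\beta)M_Q$ on $Q\cap E$. As the mesh tends to zero, compactness gives
$$\sum_Q|Q\setminus E|\to0,\qquad\sum_Q|Q|\sqrt{\det M_Q}\to\int_E\sqrt{\det M}.\tag{4.6}$$

**Theorem 4.4.** *The number $N(\epsilon)$ of samples used by Algorithm 1 is at most $qd+C_dq\epsilon^{-m/2}$ for $0<\epsilon\le1$, and*
$$\limsup_{\epsilon\to0}\epsilon^{m/2}N(\epsilon)\le\frac{2^m\Delta_m}{\kappa_m}\,\mathcal A.$$
*Consider also Algorithm 4 of Lammel et al. (2023), run without navigation and stopped when the quality it reports is at most $\epsilon$. It satisfies the same asymptotic bound with $\sum_p\int_{R_p}\sqrt{\det M_p}$ in place of $\mathcal A$.*

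*Proof.* The first bound follows from (3.1) and Lemma 4.1.

Fix $p$, a uniform set $E\subset W_p$, $\beta>0$ and a fine grid. Assign each step on $p$ near $E$ to a cube containing a point $s_0\in E$ closest to its slope. Since $g>\epsilon$, Lemma 4.3 shows that its slope has squared $M_p(s_0)$-distance at least $\epsilon-o(\epsilon)$ from all earlier slopes of the patch.

The slopes assigned to $Q$ therefore have pairwise squared $M_Q$-distances at least $(1-o(1))\epsilon/(1+\beta)$. They lie within $2\sqrt\epsilon$ of $Q$. By the definition of the packing density, their number is at most
$$(1+o(1))(1+\beta)^{m/2}\,\frac{2^m\Delta_m}{\kappa_m}\,|Q|\sqrt{\det M_Q}\ \epsilon^{-m/2}.$$
Sum over $Q$. Let first $\epsilon$, then the mesh, and then $\beta$ tend to zero, using (4.6). By (3.1) and Lemma 4.2, the far steps add at most $\lambda_p(W_p\setminus E)$ to the upper limit. This can be made arbitrarily small. Summing over $p$ proves the bound.

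In the algorithm of Lammel et al. (2023), the artificial points lie in $I_p$, and the artificial cuts can only reduce the reported gap. Each iteration before stopping is thus a step with $g>\epsilon$. The same proof applies with $E\subset R_p$ and the first part of Lemma 4.2. □

### 4.3 A lower bound for every problem

**Theorem 4.5.** *Every MOMIC problem with compact patch images satisfies*
$$\liminf_{\epsilon\to0}\epsilon^{m/2}N^*(\epsilon)\ge\mathcal C.$$

*Proof.* Take any samples with $\delta\le\epsilon$. Let $T_j$ be the slopes of patch $j$, and put $r=\sqrt\epsilon$. Fix $J$ and a uniform set $E=E_J\subset W_J$. For $s_0\in E$, let $x_0$ and $M$ be the common values of $x_j(s_0)$ and $M_j(s_0)$, $j\in J$.

By compactness, $\phi_j(x_0)-\phi(x_0)$ is bounded away from zero for $j\notin J$. Since $u(x_0)\le\phi(x_0)+\epsilon$, for small $\epsilon$ the minimum $u(x_0)$ is attained by some $j_0\in J$. Hence
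$$\big(u_{j_0}(x_0)-\phi(x_0)\big)+\max_{j\in J}\big(\phi(x_0)-l_j(x_0)\big)\le\epsilon,\tag{4.7}$$
and both terms are nonnegative. For $j\in J$ and $|c-s_0|_M\le2r$, formula (2.1) and Fenchel's inequality give
$$\phi(x_0)-l_j(x_0)=\min_{s\in T_j}b_j(s;x_0,s_0),$$
$$u_j(x_0)-\phi(x_0)\ge(\psi_j-u_j^*)(c)-b_j(c;x_0,s_0).$$
Apply Lemma 2.2 to the first formula for all $j\in J$ and to the second for $j=j_0$. The truncation at $9\epsilon$ is inactive, by (4.7) and because $b_j(c;x_0,s_0)\le2\epsilon+o(\epsilon)$. For the tuple $(T_j)_{j\in J}$ we obtain
$$G_r^{M}(s_0)\le(1+o(1))r^2\qquad(s_0\in E).\tag{4.8}$$

We now complete this tuple to a design on whole cubes. Anderson et al. (2022) use a similar stability argument for coverings of irregular sets. Fix a small $\beta>0$ and a fine grid. For a cube $Q$ meeting $E$, let $Q'$ be the concentric cube shrunk by the factor $1-\beta$. Measure distances in the norm of $M_Q$.

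By (4.8) and Lemma 3.2(c) and (b), for small $\epsilon$ the tuple is a $(1+C\beta)r$-design for those points of $Q'$ that lie within $\beta r$ of $E$. Here $C$ is an absolute constant. By Lemma 3.2(a), only slopes in $\operatorname{int}Q$ are needed. Let $n_Q$ be their number, summed over $j\in J$.

Take a maximal $\beta r$-separated subset of the rest of $Q'$. The open balls of radius $\beta r/2$ about its points are disjoint and lie in $Q\setminus E$. The balls of radius $\beta r$ cover the rest of $Q'$, and by Lemma 3.2(d) each has a $(1+C\beta)r$-design of bounded size. Thus at most $C_E|Q\setminus E|(\beta r)^{-m}$ further points complete a design for $Q'$, where $C_E$ is independent of $\beta$, $r$ and the grid. Lemma 3.3 yields
$$r^mn_Q\ge\theta_{|J|}\Big(\frac{1-\beta}{1+C\beta}\Big)^m|Q|\sqrt{\det M_Q}-C_E\beta^{-m}|Q\setminus E|.$$

Sum over $Q$ and $J$. For a fixed patch $p$, the compact sets $E_J$ with $p\in J$ are disjoint, so on a fine grid no sample is counted twice. Let first $\epsilon$, then the mesh, and then $\beta$ tend to zero, using (4.6). Finally let each $E_J$ exhaust $W_J$ in measure. □

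The proof uses only that $x_i\in\partial\psi_p(s_i)$. It therefore also applies when the samples come from another scalarization that returns a boundary point of $P_p$ with one supporting hyperplane.

### 4.4 Attaining the lower bound

**Theorem 4.6.** *For every MOMIC problem with compact patch images and every $\eta\in(0,1)$, the number $N_\eta(\epsilon)$ of samples used by Algorithm 2 satisfies*
$$\limsup_{\epsilon\to0}\epsilon^{m/2}N_\eta(\epsilon)\le(1-\eta)^{-m/2}\,\mathcal C.$$
*Consequently,*
$$\lim_{\epsilon\to0}\epsilon^{m/2}N^*(\epsilon)=\mathcal C=\sum_{J\ne\emptyset}\theta_{|J|}\int_{W_J}\sqrt{\det M_J}.$$

*Proof.* By Lemma 4.1, phase 1 uses $O(h^{-3m/2})$ samples. The cube centres use $O(h^{-m})$. Both numbers are $o(\epsilon^{-m/2})$.

*Accuracy of the estimates.* After phase 1 we have $\phi\le\tilde u\le\phi+h^3$ on $H$ and $\psi_p-h^3\le\tilde\psi_p\le\psi_p$ on $S$.

Let (2.2) hold for patch $p$ at $s_0$, and let $Q$ be a grid cube containing $s_0$. For small $h$ it lies in $S$. On the ball of radius $h$ about $c_Q$, the function $\tilde\psi_p$ differs from the Taylor polynomial of $\psi_p$ at $s_0$ by $o(h^2)$. Since $\|D^2\chi_h\|_{L^1}=O(h^{-2})$, we get
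$$D^2(\tilde\psi_p*\chi_h)(c_Q)\to M_p(s_0).\tag{4.9}$$
Moreover, $x_{p,Q}=x_p(s_0)+O(h)$, so
$$\phi_p(x_{p,Q})-\tilde u(x_{p,Q})=(\phi_p-\phi)(x_p(s_0))+O(h).$$

Suppose that (2.2) holds at $s_0$ for all patches. For small $h$, the retained patches are then exactly those with $(\phi_p-\phi)(x_p(s_0))=0$. Two of them are in the same group exactly when their points $x_p(s_0)$ agree.

For $s_0$ in a uniform set $E_J\subset W_J$, the estimates for $p\in J$ hold uniformly. The common solution point also stays a fixed positive distance away from every $P_j$ with $j\notin J$. So for small $h$, the set $J$ is a group in every cube meeting $E_J$.

*Cost of phase 2.* Since $\hat M_{J,Q}\succeq h\,\mathrm{Id}$, the cube $Q^+$ has inradius at least $h^{3/2}/2$ in that norm, while $r\le h^2$. By Lemma 3.3, the designs have total size at most
$$(1+o(1))\,r^{-m}\int_SF_h,\qquad\text{where }F_h=\sum_{\text{groups }J}\theta_{|J|}\sqrt{\det\hat M_{J,Q}}\ \text{ on }Q,$$
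and $F_h=0$ outside the processed cubes.

For almost every $s_0$, consider one of the limiting groups $J$ just described, with least element $p$. If $M_p(s_0)$ is singular, its term tends to zero by (4.9). Otherwise $s_0\in W_p$, and Lemma 2.1 gives $s_0\in W_J$. Conversely, every $J$ with $s_0\in W_J$ is a limiting group. Hence
$$F_h\to\sum_J\theta_{|J|}\mathbf 1_{W_J}\sqrt{\det M_J}\quad\text{almost everywhere.}$$

To pass to the integral, we bound $F_h$ in $L^2$. Choose a smooth compactly supported probability density $\bar\chi$ and $C\ge1$ with $\chi(\cdot+y)\le C\bar\chi$ for all $|y|\le\sqrt m$. Put
$$\Phi_p=\tilde\psi_p*\bar\chi_h+\tfrac h2|\cdot|^2 .$$
The distributional Hessian of $\tilde\psi_p$ is a positive semidefinite measure. So $\hat M_{J,Q}\preceq C\,D^2\Phi_p(s)$ for all $s\in Q$, where $p=\min J$. The map $\nabla\Phi_p$ is injective and sends $S$ into the ball of radius $\sqrt d+1$. Thus $\int_S\det D^2\Phi_p$ is bounded, and so is $\int_SF_h^2$.

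Uniform integrability now gives $\int_SF_h\to\mathcal C$. Phase 2 therefore uses at most $((1-\eta)^{-m/2}\mathcal C+o(1))\epsilon^{-m/2}$ samples.

*Cost of phase 3.* Fix uniform sets $E_J\subset W_J$. We show that for small $\epsilon$, no step of phase 3 on a patch $p\in J$ is near $E_J$.

Suppose that such a step, at $v$, has its slope within $2\sqrt\epsilon$ of $s_0\in E_J$. Put $M=M_J(s_0)$ and let $Q\ni s_0$. The cube $Q^+$ contains the ball of radius $h^{3/2}/2$ about $s_0$, and $\sqrt\epsilon=o(h^{3/2})$. By Lemma 3.2(a), the design for $J$ lies within $5h^{3/2}$ of $Q^+$. It is thus contained in $S$ and was sampled completely.

By (4.9) and Lemma 3.2(a) and (c), the current sets of slopes $(T_j)_{j\in J}$ satisfy
$$G_r^M\le r^2+o(\epsilon),\qquad\operatorname{dist}_M(\cdot,T_j)^2\le2r^2+o(\epsilon)\qquad\text{on }Q^+.\tag{4.10}$$
Lemma 4.3 then applies and shows that $v=x_p(s_0)+M(t-s_0)$ for some $t=s_0+O(\sqrt\epsilon)$.

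The functions $\psi_j$, $j\in J$, have a common second-order Taylor polynomial $\Psi$ at $s_0$, and $\nabla\Psi(t)=v$. Hence
$$\langle c,v\rangle-\Psi(c)=\Psi^*(v)-\tfrac12|c-t|_M^2\qquad\text{for all }c.$$
Taking for $c$ a point of $T_p$ nearest to $t$ gives
$$l_p(v)\ge\Psi^*(v)-\tfrac12\operatorname{dist}_M(t,T_p)^2-o(\epsilon).\tag{4.11}$$
For $j\in J$ and $|c-t|_M\le2r$, formulas (2.4) and (4.10) give
$$\langle c,v\rangle-u_j^*(c)=\Psi^*(v)+\tfrac12\big(\operatorname{dist}_M(c,T_j)^2-|c-t|_M^2\big)+o(\epsilon).\tag{4.12}$$
The left side is concave in $c$, and its supremum over $H$ is $u_j(v)$. At $c=t$ it is at least $\Psi^*(v)-o(\epsilon)$. On the sphere $|c-t|_M=2r$ it is at most $\Psi^*(v)-r^2+o(\epsilon)$, by (4.10). So the supremum is attained inside this sphere. Combining (4.10), (4.11) and (4.12) gives
$$u(v)-l_p(v)\le G_r^M(t)+o(\epsilon)\le(1-\eta)\epsilon+o(\epsilon).$$
This contradicts (3.1).

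All steps of phase 3 on patch $p$ are therefore far from $E=\bigcup_{J\ni p}E_J$. By Lemma 4.2, their number is at most $(\lambda_p(W_p\setminus E)+o(1))\epsilon^{-m/2}$. By Lemma 2.1, $\lambda_p(W_p\setminus E)$ can be made arbitrarily small. So phase 3 uses $o(\epsilon^{-m/2})$ samples.

This proves the first statement. Since $N^*\le N_\eta$ for every $\eta$, the second follows from Theorem 4.5. □

We finally express the results as convergence rates. Let $\delta_n^*$ be the infimum of $\delta$ over all choices of at most $n$ samples. Let $\delta_n$ be the value of $\delta$ after $n$ samples of Algorithm 1 with target 0, and put $\delta_n=0$ if the algorithm has stopped earlier.

**Corollary 4.7.** *Every MOMIC problem with compact patch images satisfies*
$$\lim_{n\to\infty}n^{2/m}\delta_n^*=\mathcal C^{2/m},\qquad\limsup_{n\to\infty}n^{2/m}\delta_n\le8\Big(\frac{\Delta_m}{\vartheta_m}\Big)^{2/m}\mathcal C^{2/m}\le8\,\mathcal C^{2/m}.$$
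*If the patches do not overlap, 8 can be replaced by 4. In that case, with $Y_p\subset[0,1]^d$,*
$$\limsup_{n\to\infty}n^{2/m}\delta_n\le2\,q^{1/m}.$$

*Proof.* Adding samples does not increase $\delta$. Applying Theorems 4.6 and 4.4 with $\epsilon=(c/n)^{2/m}$ for constants $c>0$ gives the limit for $\delta_n^*$ and
$$\limsup_{n\to\infty}n^{2/m}\delta_n\le4(\Delta_m\mathcal A/\kappa_m)^{2/m}.$$
The factors 8 and 4 follow from (3.3).

For the last claim we use the Cauchy–Schwarz inequality, much as Arya et al. (2023) bound the curvature integral of a single body. Take uniform sets $E_p\subset W_{\{p\}}$. Their images $x_p(E_p)$ are disjoint subsets of $\Pi[0,1]^d$, which has measure $\sqrt d$. Since $|S|=\sqrt d/m!$, formula (2.3) gives
$$\Big(\sum_p\int_{E_p}\sqrt{\det M_p}\Big)^2\le q\,|S|\sum_p|x_p(E_p)|\le\frac{qd}{m!}.$$
Without overlap, it follows that $\mathcal A^2\le qd/m!$. Now use $\Delta_m\le1$, $d\le2^m$ and $m!\,\kappa_m^2\ge4^m$. The last inequality follows by induction from $m=0,1$, because $\kappa_{m+2}=2\pi\kappa_m/(m+2)$. □

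## 5 Examples

**A bicriteria problem with coinciding patches.** Example (5.2) of Lammel et al. (2023), with two continuous and two integer variables, has 25 patches. They are unit discs with centres $(i^2-j,\,j^2-i)$ for $i,j\in\{-2,\dots,2\}$. The nondominated centres are $(-2,4)$, $(-1,1)$, $(1,-1)$, $(4,-2)$ and $(0,0)$, and the last occurs twice. The five open quarter circles are entirely nondominated.

For a unit disc, $\psi_p$ equals $|w|$ up to an affine term, so
$$\int_S\sqrt{\psi_p''}=2^{-1/4}\int_{-\pi/4}^{\pi/4}(\cos\alpha)^{-1/2}\,d\alpha\approx1.397.$$
The limit in Theorem 4.6 is compatible with scaling, so it holds in the original units. Since $4\theta_1+\theta_2=2+1/\sqrt2$, we obtain $\mathcal C\approx3.78$. The 19 dominated patches do not affect this constant.

**Many patches.** A ball of radius $\rho$ has curvature integral proportional to $\rho^{m/2}$. Place $q$ balls in $[0,1]^d$ with centres on the hyperplane $e^Tz=d/2$, at mutual distances greater than $4d\rho$. For fixed $d$ this is possible with $\rho$ of order $q^{-1/m}$. No point of one ball dominates a point of another, so $\mathcal C$ is of order $\sqrt q$. The power $q^{1/m}$ in Corollary 4.7 is therefore optimal.

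For $q$ copies of one ball, Lemma 3.3 shows that $\mathcal C$ is of order $q$. So that bound does not extend to overlapping patches.

**The factor 4.** Let $d=2$ and $q=1$, and let $\psi_1$ be quadratic on $S$ with second derivative $M>0$. Between adjacent slopes at distance $a$, the largest gap is $Ma^2/4$, and Algorithm 1 bisects a longest interval. For $n=2^j$ samples this gives $\delta_n=M|S|^2/n^2$, whereas $\mathcal C^2=M|S|^2/4$. The factor 4 in Corollary 4.7 is thus attained.

## 6 Conclusion

For every MOMIC problem with compact patch images, the cost of a patch approximation of quality $\epsilon$ is $(\mathcal C+o(1))\epsilon^{-(d-1)/2}$ weighted sum problems. A three-phase algorithm approaches this constant, and the greedy algorithm has an asymptotic error constant within a factor 8 of the optimum. If $\mathcal C=0$, the greedy error is $o(n^{-2/(d-1)})$.

The sharp results are asymptotic for a fixed problem, and we give no rate for the $o(1)$ terms. The cost of choosing the weights is not counted, and it can exceed that of the selection rule of Lammel et al. (2023). For $d\ge3$ and $k\ge2$, we leave open the value of $\theta_k$ within the bounds of Lemma 3.3.
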